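# How Many New Items Can One Pool of Raters Serve? Disjoint A-Optimal Designs up to a Sharp Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can model a new item by asking a panel of $B$ users to rate it. Anava et al. cast the choice of this panel as an A-optimal design problem and select it by backward greedy elimination. We ask how many new items one pool of users can serve at once, if each user rates at most one item and the worst-case guarantee of backward greedy is to hold on average over the items. For $n$ users in dimension $d$ with largest leverage score $\delta$, the threshold is

$$N=\Big(\delta+(1-\delta)\frac{B-d}{n-d}\Big)^{-1}.$$

The pool can serve $N-O(\eta^{-1}\log N)$ items within a factor $1+\eta$ of the single-item guarantee, in every dimension and for every budget $B\ge d$. The panels can be found in randomized polynomial time. With more than $N$ items the guarantee can fail, and we determine the asymptotic worst-case error in that range too. The proof is a barrier argument for stable polynomials in which the users are processed in an adaptively chosen order.

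## 1 Introduction

Collaborative filtering learns about an item from its ratings, so it can say little about an item that has just arrived. Anava et al. [1] treat this cold-start problem as one of experimental design. A publisher chooses $B$ of its $n$ available users, collects their ratings, and fits the item's $d$ parameters by least squares. The avoidable part of the prediction error of a panel $S$ is a trace of an inverse matrix, which we denote by $f(S)$.

Their algorithms start from the whole pool $\mathcal U$ and repeatedly discard the least useful user. On every instance, this rule returns a panel with

$$f(S)\le\frac{n-d+1}{B-d+1}\,f(\mathcal U)\tag{1}$$

(see [3, 12]).

New items seldom arrive one at a time, and a user will review only so many of them. Anava et al. mention this multi-item setting as a direction for future work. Running their algorithm item after item does not preserve (1), since the first panels may use up the users who know about some latent direction. This raises a question of capacity: *how many pairwise disjoint panels does a pool contain that meet (1) on average?*

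Below we summarize the answer and discuss earlier work. Section 2 fixes the model and the tools. Section 3 gives the algorithm and its analysis, Section 4 proves matching lower bounds, and Section 5 concludes. The lemmas are proved in the appendix.

### 1.1 Informal Statement of Results

Let $m$ be the number of new items and let $N$ be as in the abstract. When all leverage scores are equal, $N=n/B$, which is the number of panels that fit into the pool.

1. **Below capacity, disjointness is nearly free.** Once $N-m$ exceeds about $10\ln m$, there are $m$ disjoint panels of exactly $B$ users that meet (1) on average, up to a factor that is $1+O(\log m/(N-m))$ as soon as $N-m\gg\log m$. The same holds for weighted volume sampling in place of backward greedy (Theorem 6 and Corollary 7).
2. **The capacity is sharp.** For $m>N$, the bound (1) can fail on average for every choice of panels. For large $m$ and $m\delta$ bounded below $1$, the worst-case average error is
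$$(1+o(1))\max\Big\{\frac{n-d+1}{B-d+1},\ \frac m{1-m\delta}\Big\}f(\mathcal U)$$
(Corollary 7 and Theorem 10).
3. **The panels can be found** in randomized polynomial time (Theorem 8).

When panel sizes are unrestricted, the same method gives a guarantee for every item simultaneously (Theorem 9). None of our results uses the diagonality assumption made in [1].

### 1.2 Related Work

***One item.*** The bound (1) is due to de Hoog and Mattheij [12] and to Avron and Boutsidis [3]. The latter also obtain it by volume sampling, whose generating polynomial is stable by a theorem of Li, Jegelka and Sra [18]. Nikolov, Singh and Tantipongpipat [21] introduced weighted (proportional) volume sampling to round the convex relaxation. Lau, Wang and Zhou [16] round it using interlacing polynomials. All of these works produce a single panel.

***Partitions of frames.*** Bodmann et al. [6] split the pool into $\lfloor1/\delta\rfloor$ spanning sets, with no bound on their conditioning. Brändén [9] gives a sufficient condition for disjoint sets in the support of a strongly Rayleigh measure.

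The closest quantitative results come from the Kadison–Singer theorem of Marcus, Spielman and Srivastava [19]. It bounds each part from above, and repeated halving gives lower bounds, with relative error $O(\sqrt{m\delta})$, when $m\delta$ is below a small constant. Bownik et al. [8] reach $m\delta<1/2$ for $m=2$. Jadbabaie, Saberi and Sra [14] find such partitions in polynomial time when $m$ is a power of two and $m\delta\le1/67$.

For large $m$, our results cover every value of $m\delta$ below $1$, respect an exact budget, and give the asymptotically optimal error. For very small $m$, the earlier constants can be better.

***Design under partition constraints.*** Determinant maximization under such constraints can be approached through coefficient inequalities for stable polynomials [2]. For A-design, Bansal and Xu [4] rule out any useful approximation under general partition constraints unless P = NP. Brown, Laddha and Singh [10] treat E-design in fixed dimension or with small leverage scores.

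***Techniques.*** We use the barrier method of [5, 19], and Lemma 2 is a lower-barrier form of its usual step. Determinantal representations and powers of a determinant were used to sharpen that method in [8, 17]. Our sampler rests on the approximation scheme of Chen and Liu [11] for mixed discriminants. To our knowledge, the potential of Section 3.2, its processing order, and its application to budgeted panels are new.

## 2 Preliminaries and Model

### 2.1 The Latent Factor Model

As in [1], user $u$ gives item $i$ the rating $\mu+b_i+b_u+Q_i^\top P_u+\varepsilon_{ui}$. The user parameters are known and $P_u\in\mathbb R^k$. The noise terms are independent and centered, with variances $\sigma_u^2$. Put

$$d=k+1,\qquad v_u=(1,P_u)/\sigma_u,\qquad M_S=\sum_{u\in S}v_uv_u^\top .$$

Let $W$ be the average of $(1,P_u)(1,P_u)^\top$ over the users whose ratings are to be predicted. Suppose that $(b_i,Q_i)$ is fitted on a panel $S$ by generalized least squares. By [1, Lemmas 1 and 5], the expected mean squared error is a constant plus

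$$f(S)=\operatorname{tr}(WM_S^{-1}).$$

We set $f(S)=\infty$ if $M_S$ is singular. Our upper bounds hold for arbitrary vectors with $M_{\mathcal U}\succ0$ and for every nonzero $W\succeq0$. The leverage score of $u$ is $\ell_u=v_u^\top M_{\mathcal U}^{-1}v_u$, and $\delta=\max_u\ell_u$.

### 2.2 Problem Definition

We are given $m\ge2$ items and a budget $B\ge d$ with $mB\le n$. The task is to choose pairwise disjoint panels $S_1,\dots,S_m\subseteq\mathcal U$ of size $B$ with small average error

$$F=\frac1m\sum_{j=1}^m f(S_j).$$

Our bounds involve a slightly inflated number of items. Let $\hat m$ be the least positive integer with

$$\hat m\ge m+1+10\ln\hat m .$$

Thus $\hat m=m+10\ln m+O(1)$. For example, $m=1000$ gives $\hat m=1071$.

### 2.3 Stable Polynomials

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. The polynomial $\det(C+\sum_i z_iA_i)$, with $C$ symmetric and all $A_i\succeq0$, is stable or zero. Products, partial derivatives, positive rescalings of variables, and real specializations preserve the property of being stable or zero [7, 19].

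So does truncating $p=p_0+z_up_1+z_u^2p_2+\cdots$ to $p_0+z_up_1$ [7]. This is clear if $p_0=0$. Otherwise, fix the other variables in the upper half-plane. The roots $r$ in $z_u$ are nonzero and have $\operatorname{Im}r\le0$, so $p_1/p_0=-\sum1/r$ has nonpositive imaginary part. Hence $1/z_u+p_1/p_0\ne0$ when $\operatorname{Im}z_u>0$.

A real point $z$ is *above the roots* of $p$ if $p(z+h)>0$ for all $h\ge0$. The *barrier* in coordinate $u$ is $\Phi_u^p=\partial_up/p$. We use the Helton–Vinnikov theorem [13] in the form of [8, Corollary 3.4], applied to a bivariate restriction.

**Representation.** *If $z$ is above the roots of a stable $p$, and $g,h$ are nonnegative vectors, then there are real matrices $A,C\succeq0$ with*

$$p(z+sg+th)=p(z)\det(I+sA+tC).\tag{2}$$

It has two consequences.

- **(R1)** Above the roots, each barrier is nonnegative and nonincreasing in every coordinate. Indeed, its value is $\operatorname{tr}A$ and its derivative is $-\operatorname{tr}AC$.
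- **(R2)** If $z$ is above the roots, $g\ge0$, and $p(z-sg)\ne0$ for $0\le s\le1$, then $z-g$ is above the roots. Indeed, $I-A\succ0$ in (2), so $p(z-g+h)>0$ for every $h\ge0$.

## 3 Algorithms and Analysis

We draw $m$ panels by volume sampling and condition on their being disjoint. Before conditioning, we raise the weights of the users who are in high demand. On generating polynomials, the conditioning deletes every monomial that contains a square, and the expected error is governed by a barrier. The main work is to show that the deletion does not raise this barrier.

### 3.1 Volume Sampling

Write $z^S=\prod_{u\in S}z_u$. By the Cauchy–Binet formula,

$$\det\Big(\sum_uz_uv_uv_u^\top+wW\Big)=\sum_{|T|\le d}c_T\,z^Tw^{d-|T|},\qquad c_T\ge0.$$

Define

$$D(S)=\det M_S=\sum_{T\subseteq S,\,|T|=d}c_T,\qquad D'(S)=\operatorname{tr}(W\operatorname{adj}M_S)=\sum_{T\subseteq S,\,|T|=d-1}c_T .$$

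Then $f=D'/D$ whenever $D>0$.

For positive weights $y$, *volume sampling* draws a set $S$ of size $B$ with probability proportional to $y^SD(S)$. Let $\pi_u$ be the probability that $u\in S$, and put

$$\bar f(y)=\frac{\sum_{|S|=B}y^SD'(S)}{\sum_{|S|=B}y^SD(S)}.$$

This is the expected error of the sample if all sets of size $B$ span $\mathbb R^d$, and an upper bound on it otherwise. Finally, define the *panel polynomial*

$$R(z,w)=\sum_{T\subseteq S,\ |S\setminus T|=B-d}c_T\,z^Sw^{d-|T|}.$$

It satisfies $R(z,0)=\sum_{|S|=B}z^SD(S)$ and $\partial_wR(z,0)=\sum_{|S|=B-1}z^SD'(S)$.

**Lemma 1.** *The polynomial $R$ is stable, and $(y,0)$ is above its roots. For $y=\mathbf 1$,*

$$\pi_u=\ell_u+(1-\ell_u)\frac{B-d}{n-d},\qquad \bar f(\mathbf1)=\frac{n-d+1}{B-d+1}f(\mathcal U).$$

### 3.2 Removing Collisions

We remove the squares of one user's variable at a time. The first lemma says when such a step is harmless.

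**Lemma 2.** *Let $p=p_0+z_up_1+\cdots$ be stable, and let $z$ be a point with $z_u=1$. Suppose that $z-e_u$ is above the roots of $p$ and that $\Phi^p_u(z-e_u)\le\theta<1$. Put*

$$\tilde p=p_0+\frac{z_u}{1-\theta}\,p_1 .$$

*Then $\tilde p$ is stable and $z$ is above its roots. Moreover, $\Phi_u^{\tilde p}(z)\le\theta$, and $\Phi_{u'}^{\tilde p}(z)\le\Phi_{u'}^p(z)$ for every other coordinate $u'$.*

The hypothesis concerns the point $z-e_u$, while the conclusion concerns $z$. So the lemma cannot simply be iterated. We need a quantity that controls the barriers below the current point and that survives each step.

Put $\kappa(a)=9e^{-a/10}$. For a nonzero matrix $A\succeq0$, define its *load* as

$$\Psi(A)=\min_{0<a<1/\|A\|}\Big\{\operatorname{tr}A(I-aA)^{-1}+\frac{\kappa(a)}a\Big\}.$$

The expression is strictly convex in $a$ and tends to infinity at both ends. We call its unique minimizer the *reach* of $A$. We set $\Psi(0)=0$.

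At a point $z$ above the roots of $p$, write $p(z+se_u)=p(z)\det(I+sA)$. The load $\Psi_u$ and the reach $a_u$ of coordinate $u$ are those of $A$. If $A\neq0$, then by (R2),

$$\Psi_u=\min\big\{\Phi_u^p(z-ae_u)+\kappa(a)/a:\ a>0,\ z-ae_u\text{ is above the roots}\big\}.\tag{3}$$

If $A=0$, then $\partial_up$ vanishes on an orthant by (R1), so $p$ does not involve $z_u$.

**Lemma 3.** *Let $A,C\succeq0$ be nonzero matrices of the same size, with reaches $a\le c$ respectively, and let $\Psi(A)\le1$. Then $a>7$, $I-A-cC\succ0$, and*

$$\operatorname{tr}A(I-A-cC)^{-1}\le\Psi(A).$$

This is the central inequality. It says that the load of the user with the shortest reach bounds her barrier even when any other user is moved down by his full reach. The next lemma bounds the initial loads.

**Lemma 4.** *If $A\succeq0$ has rank at most $m$ and $\|A\|\le\beta\le1/\hat m$, then $\Psi(A)\le\hat m\beta$.*

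For a polynomial $p(z,w)$, let $[p]$ be the result of deleting all monomials divisible by some $z_u^2$.

**Proposition 5.** *Let $p(z,w)$ be stable, with $o=(\mathbf1,0)$ above its roots. Suppose that each coordinate $z_u$ has load at most $\theta_u<1$ at $o$, and put $x_u=1/(1-\theta_u)$. Then $[p]$ is stable, $(x,0)$ is above its roots, and*

$$\Phi_w^{[p]}(x,0)\le\Phi_w^p(o),\qquad x_u\Phi_u^{[p]}(x,0)\le\theta_u\quad\text{for all }u.$$

*Proof.* We apply the operation of Lemma 2 once to each user $u$, with $\theta=\theta_u$. In any order, the final polynomial is $[p]\big((x_uz_u)_u,w\big)$. It therefore suffices to maintain the following at $o$:

- the current polynomial is stable, and $o$ is above its roots;
- the barrier $\Phi_w$ has not increased;
- each processed user $u$ has $\Phi_u\le\theta_u$;
- each unprocessed user $u$ has $\Psi_u\le\theta_u$.

An unprocessed user whose variable does not occur is processed immediately, which changes nothing. If there is no such user, we process the unprocessed user $u$ of **shortest reach**.

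By Lemma 3, $a_u>7$. Hence $o-e_u$ is above the roots, and (R1) gives

$$\Phi_u(o-e_u)\le\Phi_u(o-a_ue_u)\le\Psi_u\le\theta_u.$$

Lemma 2 at $o$ now preserves the first three properties.

For the fourth, let $u'$ be another unprocessed user and put $z'=o-a_{u'}e_{u'}$. Take the representation (2) at $o$ in the directions $e_u,e_{u'}$. Since $a_u\le a_{u'}$, Lemma 3 and (R2) show that $z'-e_u$ is above the roots, and that

$$\Phi_u(z'-e_u)=\operatorname{tr}A(I-A-a_{u'}C)^{-1}\le\Psi_u\le\theta_u .$$

So Lemma 2 applies at $z'$ as well. After the step, $z'$ is still above the roots and $\Phi_{u'}(z')$ has not increased. By (3), the load of $u'$ has not increased. ∎

### 3.3 Selecting Disjoint Panels

**Algorithm 1: Disjoint Volume Sampling**

1. Input: the vectors $v_u$, the numbers $m$ and $B$, and positive weights $y$ (by default $y=\mathbf1$).
2. Compute the inclusion probabilities $\pi_u$ of volume sampling with weights $y$.
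3. Set $x_u=y_u/(1-\hat m\pi_u)$.
4. Output pairwise disjoint sets $S_1,\dots,S_m$ of size $B$, drawn with probability proportional to $\prod_jx^{S_j}\det M_{S_j}$.

**Theorem 6.** *Let $N>\hat m$ satisfy $\pi_u\le1/N$ and $By_u/\|y\|_1\le1/N$ for all $u$. Then Algorithm 1 is well defined, and for every item $j$,*

$$\mathbb E f(S_j)\le\frac{N-m+2}{N-\hat m}\,\bar f(y).$$

In expectation, each item thus keeps almost the guarantee it would have with the pool to itself. The factor lost equals $1+(\hat m-m+2)/(N-\hat m)$, and it depends on $n$, $d$ and $B$ only through $N$.

*Proof.* Apply Proposition 5 to $p(z,w)=R\big((y_uz_u)_u,w\big)^m$. We have $p(o+se_u)=p(o)(1+s\pi_u)^m$, so Lemma 4 allows $\theta_u=\hat m\pi_u<1$. Put $Q=[R^m]$. Undoing the scaling by $y$, we find that $Q$ is stable, that $(x,0)$ is above its roots, and that

$$\Phi_w^Q(x,0)\le m\,\Phi_w^R(y,0),\qquad x_u\Phi_u^Q(x,0)\le\theta_u.\tag{4}$$

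The number $Q(x,0)>0$ is the normalizing constant of Step 4, so the algorithm is well defined.

Next we express the error through $\Phi_w^Q$. The quantity $\partial_wQ(x,0)/m$ is the sum of

$$x^{S_1}D'(S_1)\prod_{j>1}x^{S_j}D(S_j)$$

over disjoint tuples with $|S_1|=B-1$ and $|S_j|=B$ for $j>1$. Normalize these terms to a probability distribution, and let $\rho_u$ be the probability that the tuple contains $u$. Then $\sum_u\rho_u=mB-1$.

For $|S|=B$, counting subsets of size $d-1$ gives

$$\sum_{u\in S}D'(S\setminus u)=(B-d+1)D'(S).$$

Since $D'(S)>0$ for a spanning $S$, this also shows that the sum we normalized is positive. Summing the identity over disjoint tuples of $B$-sets yields

$$\mathbb Ef(S_1)\le\frac{\sum x^{S_1}D'(S_1)\prod_{j>1}x^{S_j}D(S_j)}{Q(x,0)}
=\frac{\Phi_w^Q(x,0)}{m(B-d+1)}\sum_ux_u(1-\rho_u).\tag{5}$$

By (R1) and (4), at $(x,0)$ we have

$$\rho_u=x_u\,\partial_u\log\partial_wQ=x_u\Phi_u^Q+x_u\,\partial_u\log\Phi_w^Q\le\theta_u .$$

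So the numbers $\theta_u-\rho_u$ are nonnegative, and their sum is $(\hat m-m)B+1\le(\hat m-m+1)B$. The hypotheses on $N$ give

$$x_u\le \frac{y_uN}{N-\hat m}\le\frac{\|y\|_1}{B(N-\hat m)}.$$

Since $x_u(1-\theta_u)=y_u$, it follows that

$$\sum_ux_u(1-\rho_u)=\|y\|_1+\sum_ux_u(\theta_u-\rho_u)\le\|y\|_1\,\frac{N-m+1}{N-\hat m}.\tag{6}$$

The equality in (5) also holds for a single panel with weights $y$, where its left side is $\bar f(y)$. In that case (R1) gives $\rho_u\le\pi_u\le1/N$, and so

$$\bar f(y)\ge\frac{\Phi_w^R(y,0)}{B-d+1}\,\|y\|_1\,\frac{N-1}N.\tag{7}$$

Combining (4)–(7), and using $m\ge2$,

$$\frac{\mathbb Ef(S_1)}{\bar f(y)}\le\frac N{N-1}\cdot\frac{N-m+1}{N-\hat m}\le\frac{N-m+2}{N-\hat m}.$$

The other items follow by symmetry. ∎

Uniform weights now answer the question of the introduction.

**Corollary 7.** *Put $q=(B-d)/(n-d)$ and $N=1/(\delta+(1-\delta)q)$.*

*(a) If $\hat m<N$, there are $m$ disjoint panels of size $B$ with*

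$$F\le\frac{N-m+2}{N-\hat m}\cdot\frac{n-d+1}{B-d+1}\,f(\mathcal U).$$

*(b) Fix $\lambda<1$. Whenever $m\delta\le\lambda$, there are $m$ disjoint panels of size $B$ with*

$$F\le(1+o(1))\max\Big\{\frac{n-d+1}{B-d+1},\ \frac m{1-m\delta}\Big\}f(\mathcal U),$$

*where $o(1)\to0$ as $m\to\infty$, uniformly over instances.*

*Proof.* By Lemma 1, $\max_u\pi_u=1/N$ for $y=\mathbf 1$. Since $\sum_u\pi_u=B$, we also have $B/n\le1/N$. So (a) follows from Theorem 6.

For (b), take $m$ large and put

$$N'=m+\lceil m^{2/3}\rceil,\qquad q'=\frac{1/N'-\delta}{1-\delta}>0,\qquad B'=\min\{B,\ d+\lfloor q'(n-d)\rfloor\}.$$

Theorem 6 applies with budget $B'$ and parameter $N'$, and its factor is $1+o(1)$. If $B'<B$, then, as $n-d\ge m-1$,

$$\frac{n-d+1}{B'-d+1}\le\frac{n-d+1}{q'(n-d)}=(1+o(1))\frac m{1-m\delta}.$$

Finally, fill the panels to size $B$ with unused users. This cannot increase $f$. ∎

Any $m$ disjoint panels have $F\ge mf(\mathcal U)$, because $X\mapsto\operatorname{tr}(WX^{-1})$ is convex and decreasing. If $n=mB$, then $m\delta\ge d/B$, so the second term in (b) is the larger one. In that case, (b) is a $(1+o(1))/(1-m\delta)$-approximation to the best assignment.

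It remains to carry out Step 4. The *mixed discriminant* of $n\times n$ matrices $A_1,\dots,A_n$ is the coefficient of $z_1\cdots z_n$ in $\det\sum_uz_uA_u$. It is linear in each matrix. Chen and Liu [11, Corollary C.13] give a fully polynomial randomized approximation scheme for it when the matrices are rational and positive semidefinite.

**Theorem 8.** *Suppose that $W$ and the matrices $v_uv_u^\top$ are rational, and let $0<\eta<1$. With probability at least $3/4$, panels within a factor $1+\eta$ of the bounds of Corollary 7 can be found in time polynomial in the input size and $1/\eta$.*

*Proof.* The weights $x_u$ are rational and explicit by Lemma 1. Consider $n\times n$ block diagonal matrices with blocks $1,\dots,m$ of size $B$ and a block $0$ of size $n-mB$. For $j\ge1$, let $A_{u,j}$ equal $x_u(v_uv_u^\top\oplus I_{B-d})$ on block $j$ and zero elsewhere. Let $A_{u,0}$ be the identity on block $0$ and zero elsewhere.

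Give each user a label $j(u)\in\{0,\dots,m\}$, and let $S_j$ be the set of users labeled $j$. The determinant factors over the blocks. Hence the mixed discriminant of the matrices $A_{u,j(u)}$ vanishes unless $|S_j|=B$ for all $j\ge1$, and in that case it equals

$$(n-mB)!\,\big((B-d)!\big)^m\prod_{j\ge1}x^{S_j}\det M_{S_j}.$$

By linearity, the total weight of the completions of a partial labeling is again a mixed discriminant, in which each unlabeled user has the matrix $\sum_jA_{u,j}$.

As in [15], label the users one at a time, with probabilities proportional to estimates of these weights. Take the relative error and the failure probability of each estimate to be a small constant times $\eta/(nm)$. The output is then within total variation distance $\eta/4$ of Step 4.

By Markov's inequality, Step 4 has $F\le(1+\eta)\mathbb EF$ with probability at least $\eta/2$. So each run succeeds with probability at least $\eta/4$, and the best of $\lceil6/\eta\rceil$ runs suffices. For part (b), use the budget $B'$ and then fill the panels. ∎

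### 3.4 A Guarantee for Every Item

If panel sizes are unrestricted, Proposition 5 also controls all items and all matrices $W$ at once. The next statement is an existence result only.

**Theorem 9.** *If $\hat m\delta<1$, the pool has a partition $S_1,\dots,S_m$ with*

$$M_{S_j}\succeq\frac{(1-\sqrt{\hat m\delta})^2}m\,M_{\mathcal U}\qquad\text{for every }j.$$

*Proof.* Change coordinates so that $M_{\mathcal U}=I$. Put $\theta=\sqrt{\hat m\delta}$, $\tau=(1-\theta)/m$ and $\gamma=(1-\theta)\tau$. Consider

$$p(z,w)=\det\Big(\tau\sum_uz_uv_uv_u^\top+(w-\gamma)I\Big)^m .$$

At $o$ the matrix is $\theta\tau I\succ0$, and $p(o+se_u)=p(o)(1+s\ell_u/\theta)^m$. Since $\ell_u/\theta\le\theta/\hat m$, Lemma 4 bounds every load by $\theta$. By Proposition 5, $[p](x,w)>0$ for all $w\ge0$, where $\tau x_u=1/m$.

Assign each user to a uniformly random item, independently. Each determinant is affine in every $z_u$, so

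$$[p](x,w)=\mathbb E\prod_j\det\big(M_{S_j}+(w-\gamma)I\big).$$

Thus the expected characteristic polynomial of $\bigoplus_jM_{S_j}$ has no root in $(-\infty,\gamma]$.

This matrix is a sum of independent, finitely supported, positive semidefinite matrices of rank one. For such a sum, the expected characteristic polynomial is real-rooted, and some outcome has smallest eigenvalue at least its smallest root ([19, Section 4] and [20, Theorem 2.7]). ∎

## 4 Lower Bounds

We show that both the capacity $N$ and the error in Corollary 7(b) are best possible.

**Theorem 10.** *Fix integers $L>m\ge2$ and a number $0<q_0\le1/m$. Put $\delta_0=1/L$ and $N_0=1/(\delta_0+(1-\delta_0)q_0)$. Each of the following holds along a sequence of instances with $mB\le n$, $\delta\to\delta_0$, $q\to q_0$ and $B-d\to\infty$.*

*(a) Any $m$ disjoint panels have $F\ge\dfrac{m(1-\delta_0)}{1-m\delta_0}\,f(\mathcal U)$.*

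*(b) If $m<N_0$, every panel of size $B$ has $f(S)\ge(1-o(1))\dfrac{n-d+1}{B-d+1}\,f(\mathcal U)$.*

Along these sequences, the factor in (1) tends to $1/q_0$. The factor in (a) exceeds $1/q_0$ exactly when $m>N_0$. So past the capacity, the single-item guarantee fails on average, although backward greedy would achieve it for any one item alone.

*Proof.* For $h=1,\dots,L$, let $s_h=e_h-\mathbf1/L$, viewed in the $(L-1)$-dimensional space $\mathbf1^\perp$. Take $G$ groups of $L$ *informative* users, and give user $h$ of group $g$ the vector $(e_g,s_h)$. For (a), add one more coordinate $e_0$ and $G^2$ users with the vector $(e_0,0)$. Let $W$ be the projection onto $\mathbf1^\perp$, and let $G\to\infty$.

We have $\sum_hs_h=0$ and $\sum_hs_hs_h^\top=I$. Hence $f(\mathcal U)=(L-1)/G$ and, for large $G$,

$$\delta=\frac1L+\frac{L-1}{LG}.$$

Take $B=\lfloor q_0n\rfloor$ in (a) and $B=d+\lfloor q_0(n-d)\rfloor$ in (b). In the second case $B/n\to1/N_0<1/m$. So both sequences have the stated parameters.

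Let $S$ be a spanning panel with $t$ informative users. It meets every group. The block of $M_S^{-1}$ on $\mathbf1^\perp$ is the inverse of the Schur complement

$$\sum_{g=1}^G\ \sum_{h:(g,h)\in S}(s_h-\bar s_g)(s_h-\bar s_g)^\top,$$

where $\bar s_g$ is the mean of the chosen $s_h$ in group $g$. A group with $r$ chosen users contributes $r-1$ to the trace, so the trace is $t-G$. The arithmetic–harmonic mean inequality gives

$$f(S)\ge\frac{(L-1)^2}{t-G}=\frac{GL-G}{t-G}\,f(\mathcal U).$$

In (a), the average of $t$ over the panels is at most $GL/m$. By convexity, $F\ge m\frac{L-1}{L-m}f(\mathcal U)$, as claimed. In (b), we have $t=B$, $n=GL$ and $d=G+L-1$ with $L$ fixed, which gives the claim. ∎

These instances fit the model of Section 2.1. The group coordinates of every vector sum to $1$, so a change of basis supplies the bias coordinate. An arbitrarily small perturbation makes $W$ positive definite, and a multiple of it is then the second moment matrix of a finite population. This costs a factor $1-o(1)$.

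## 5 Conclusions and Future Work

A pool of raters has a capacity $N$, the reciprocal of the largest inclusion probability of volume sampling. Up to an additive logarithmic term, that many items can share the pool with almost no loss against the worst-case guarantee of backward greedy. Beyond it, the worst-case error grows like $m/(1-m\delta)$.

Three questions remain. We do not know whether the term $10\ln m$ can be replaced by a constant. Under an exact budget, our bound holds for each item in expectation and hence on average, but we do not prove it for all items simultaneously. Finally, the sampler inherits the large polynomial running time of [11], and we have not tested it on data. A greedy rule with the same capacity would be of practical value.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We have

$$(B-d)!\,R=\Big[\det\Big(\sum_uz_uv_uv_u^\top+wW\Big)\Big(\sum_uz_u\Big)^{B-d}\Big].$$

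The coefficients of $R$ are nonnegative and $R(y,0)>0$. So $R$ is stable by Section 2.3, and $(y,0)$ is above its roots.

For $y=\mathbf1$, volume sampling draws a $d$-set $T$ with probability $c_T/D(\mathcal U)$ and adds $B-d$ uniformly chosen other users. The probability that $u\notin T$ is $D(\mathcal U\setminus u)/D(\mathcal U)=1-\ell_u$. This gives $\pi_u$. Counting the supersets of each $T$ gives

$$\bar f(\mathbf1)=\frac{\binom{n-d+1}{B-d+1}D'(\mathcal U)}{\binom{n-d}{B-d}D(\mathcal U)}=\frac{n-d+1}{B-d+1}f(\mathcal U).\qquad∎$$

### A.2 Proof of Lemma 2

On the orthant above $z$ we have $p_0>0$ by hypothesis and $p_1\ge0$ by (R1). Hence $z$ is above the roots of $\tilde p$, and $\tilde p$ is stable by Section 2.3.

Take the representation (2) at $z-e_u$ in the directions $e_u,e_{u'}$, and put $\varphi=\operatorname{tr}A\le\theta$. Then

$$\Phi_u^{\tilde p}(z)=\frac{\varphi}{1-\theta+\varphi}\le\theta.$$

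Also,

$$\tilde p(z+te_{u'})=p(z-e_u)\det(I+tC)\Big(1+\frac{\operatorname{tr}A(I+tC)^{-1}}{1-\theta}\Big).$$

Take the logarithmic derivative at $t=0$. Since $\operatorname{tr}AC\ge0$ and $I-A\preceq(I+A)^{-1}$,

$$\Phi_{u'}^{\tilde p}(z)=\operatorname{tr}C-\frac{\operatorname{tr}AC}{1-\theta+\varphi}\le\operatorname{tr}C(I-A)\le\operatorname{tr}C(I+A)^{-1}=\Phi_{u'}^p(z).\qquad∎$$

### A.3 Proof of Lemma 3

Put $\xi(a)=\sqrt{\kappa(a)(1+a/10)}$. This function is decreasing and at most $3$, and the derivative of $\kappa(a)/a$ is $-\xi(a)^2/a^2$. Write $\xi=\xi(a)$ and $\kappa=\kappa(a)$, and set

$$K=aA,\qquad Y=K(I-K)^{-1},\qquad X=cC(I-cC)^{-1}.$$

The first-order conditions at the two reaches give

$$\|Y\|_F=\xi,\qquad\|X\|_F=\xi(c)\le\xi .$$

In particular, $\|K\|\le\xi/(1+\xi)\le3/4$.

**The reach.** We have

$$a\ge a\Psi(A)=\operatorname{tr}Y+\kappa\ge\xi+\kappa.$$

The function $\xi(a)+\kappa(a)$ is decreasing and exceeds $7.2$ at $a=7$. Hence $a>7$.

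**Reduction.** Let $H=(I+X)^{1/2}K(I+X)^{1/2}$. Then $\|H\|\le(1+\xi)\|K\|\le3$. Since $I-cC=(I+X)^{-1}$,

$$I-A-cC=(I+X)^{-1/2}(I-H/a)(I+X)^{-1/2}\succ0 .$$

It follows that

$$a\operatorname{tr}A(I-A-cC)^{-1}=\operatorname{tr}H+\operatorname{tr}H^2(aI-H)^{-1}\le\operatorname{tr}H+\frac{\operatorname{tr}H^2}{a-3}.\tag{8}$$

We show that the right side is at most $\operatorname{tr}Y+\kappa$.

**The first term.** Since $Y=K+KY$,

$$\operatorname{tr}H-\operatorname{tr}Y=\operatorname{tr}KX-\operatorname{tr}KY\le\xi\|K\|_F-\operatorname{tr}KY .$$

Choose an eigenvalue $\lambda_i$ of $Y$ with probability $\lambda_i^2/\xi^2$, and let $\omega=1/(1+\lambda_i)$. The last expression equals $\xi^2(s-\mathbb E\omega)$, where $s=\sqrt{\mathbb E\omega^2}$.

The variable $\omega$ lies in $[\omega_0,1]$, with $\omega_0=1/(1+\xi)$. From $(1-\omega)(\omega-\omega_0)\ge0$ we get $\mathbb E\omega\ge(s^2+\omega_0)/(1+\omega_0)$. Maximizing the resulting quadratic in $s$ gives

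$$s-\mathbb E\omega\le\frac{(1-\omega_0)^2}{4(1+\omega_0)}=\frac{\xi^2}{4(1+\xi)(2+\xi)}\le\frac\xi{23},$$

where we used $(1+\xi)(2+\xi)\ge(3+2\sqrt2)\xi$. Thus

$$\operatorname{tr}H\le\operatorname{tr}Y+\xi^3/23.$$

**The second term.** We have

$$\operatorname{tr}H^2\le\|K(I+X)\|_F^2=\operatorname{tr}K^2+2\operatorname{tr}K^2X+\operatorname{tr}K^2X^2.$$

Apply $2\langle E,E'\rangle\le\|E\|_F^2+\|E'\|_F^2$ to $E=K^{3/2}(I-K)^{-1/2}$ and $E'=K^{1/2}(I-K)^{1/2}X$. This gives

$$2\operatorname{tr}K^2X\le\operatorname{tr}K^3(I-K)^{-1}+\operatorname{tr}K(I-K)X^2 .$$

Consequently,

$$\operatorname{tr}H^2\le\operatorname{tr}KY+\operatorname{tr}KX^2\le\xi^2+\tfrac34\xi^2.$$

**Conclusion.** Put $b=a/10$, so that $\xi^2=\kappa(1+b)$. The right side of (8) is at most

$$\operatorname{tr}Y+\kappa\Big(\frac{(1+b)\xi}{23}+\frac{7(1+b)}{4(a-3)}\Big).$$

The quantity $(1+b)\xi=3(1+b)^{3/2}e^{-b/2}$ is largest at $b=2$, where it is less than $5.74$. So the first fraction is less than $1/4$. The second fraction decreases in $a$ and equals $119/160<3/4$ at $a=7$. The total is therefore at most $\operatorname{tr}Y+\kappa=a\Psi(A)$. ∎

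### A.4 Proof of Lemma 4

Assume $A\ne0$ and take $a=10\ln(1/\beta)$. The function $\beta\ln(1/\beta)$ increases on $(0,1/e)$, and $\hat m\ge3$. Hence

$$a\beta\le\frac{10\ln\hat m}{\hat m}\le1-\frac{m+1}{\hat m}.$$

Also $\kappa(a)/a=9\beta/a\le\beta$. Therefore

$$\Psi(A)\le\frac{m\beta}{1-a\beta}+\beta\le\frac{(m+1)\beta}{1-a\beta}\le\hat m\beta.\qquad∎$$
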